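# Complexity of approximating Vapnik–Chervonenkis dimension and some generalized dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vapnik–Chervonenkis (VC) dimension determines the sample complexity of PAC learning up to a constant factor. This paper studies the complexity of estimating it to that accuracy, for a class given as a matrix of size $n$. We prove the following.

1. The VC-dimension has a constant-factor approximation in fixed-parameter time if and only if the Parameterized Inapproximability Hypothesis (PIH) is false.
2. Any such approximation yields, in fixed-parameter time, a $(2+\varepsilon)$-approximation of the VC-, Natarajan, graph and pseudo-dimensions, and a $(1+\varepsilon)$-approximation of the worst-case Rademacher complexity at every sample size. A polynomial-time constant-factor approximation of the Natarajan dimension yields all of these in polynomial time.
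3. For every ratio greater than 2, the gap problems for these dimensions reduce in randomized polynomial time to satisfiability in conjunctive normal form with $O(\log^2 n)$ variables.

We also show that the testing dimension problem is hard for this satisfiability problem, which answers a question of Shinohara.

## 1. Introduction

The VC-dimension of a class given as a matrix of size $n$ can be found by exhaustive search in $n^{O(\log n)}$ time [14]. Shinohara [25] placed the problem between two classes of Megiddo and Vishkin [18]: it belongs to $\mathrm{SAT}_{\log^2 n}$ and is hard for $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$. He did the same for two generalized dimensions, and asked whether these problems belong to the smaller class. The exact problem is also complete for LOGNP [22] and, with the dimension as parameter, for W[1] [7].

A learner computes the dimension in order to estimate a sample size, and for this purpose a constant-factor approximation is enough. The complexity of approximation is less well understood. For classes given by circuits, Mossel and Umans [19] showed that ratios below 2 are $\Sigma_3^p$-hard, while ratio 2 has an Arthur–Merlin protocol. For matrices, Manurangsi and Rubinstein [17] excluded ratios below 2 under the randomized Exponential Time Hypothesis (ETH). Manurangsi [16] excluded all constant ratios under randomized ETH or the planted clique hypothesis. Under stronger hypotheses he excluded all ratios $o(\log n)$, as well as fixed-parameter approximations.

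These results give sufficient conditions for hardness. Moreover, a refutation of ETH has recently been reported [21]; see also [12]. We therefore ask which assumption is *necessary*. Our proofs do not depend on the status of ETH.

We answer this question for fixed-parameter algorithms. For every ratio greater than 2, approximating the VC-dimension is equivalent, under deterministic parameterized reductions, to the gap version of binary constraint satisfaction. The intractability of the latter problem is the Parameterized Inapproximability Hypothesis of Lokshtanov et al. [15], which is the parameterized analogue of the PCP theorem. Thus PIH is both necessary and sufficient for excluding constant-factor fixed-parameter approximations.

It follows that crude estimates can be made sharp. A fixed-parameter approximation of the VC-dimension within any constant gives one within $2+\varepsilon$, also for the Natarajan, graph and pseudo-dimensions. It gives ratio $N+\varepsilon$ for the VC\*-dimension of [25] with $N$ values. It even gives ratio $1+\varepsilon$ for the worst-case Rademacher complexity, which is exactly the optimal regret of predicting labels on points known in advance [5].

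In polynomial time, the same conclusions follow from a constant-factor approximation of the Natarajan dimension. From a polynomial-time constant-factor approximation of the VC-dimension itself, we obtain them only in randomized time $n^{O(\sqrt{\log n})}$.

We then return to the questions of [25]. All the approximations above can be computed in randomized polynomial time with an oracle for $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$. So the membership question has a positive answer once randomization and these ratios are allowed. We do not settle it for the exact problems. Finally, we show that the testing dimension problem is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard, which was also left open there.

## 2. Preliminaries

We write $\log$ for the binary logarithm, $H$ for the binary entropy function, and $[k]=\{1,\dots,k\}$. The rows of a matrix are *points*, its columns are *concepts*, and $f(x)$ is the entry in row $x$ and column $f$. The size of an instance is denoted by $n$. Constants in $O(\cdot)$ may depend on the fixed ratios and accuracies.

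**Definition 1.** Let $N\ge2$, and let $M$ have entries in $\{0,\dots,N-1,*\}$. A set $S$ of points is *shattered* if every function $S\to\{0,\dots,N-1\}$ is the restriction of a concept. The largest size of a shattered set is $\dim_N(M)$.

For a matrix without $*$, $\dim_2$ is the VC-dimension. If there is no $*$ and all $N$ values occur, $\dim_N$ is the VC\*-dimension of [25]. We always have $\dim_N(M)\le\log n$.

**Definition 2** (cf. [4, 25]). Let $M$ be an integer matrix, and let $y,y'$ range over its entries. Each of the following dimensions is $\dim_2$ of a derived matrix.

- *Natarajan dimension:* the row $(x,y,y')$, with $y\ne y'$, has entry 1 if $f(x)=y$, entry 0 if $f(x)=y'$, and $*$ otherwise.
- *Graph dimension:* the row $(x,y)$ has entry 1 if $f(x)=y$, and 0 otherwise.
- *Pseudo-dimension:* the row $(x,y)$ has entry 1 if $f(x)\ge y$, and 0 otherwise.
- *$\Psi_G$-dimension:* for each $y$ there is a diagonal block recording whether $f(x)=y$, and all entries outside these blocks are $*$.

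Two rows with the same $x$ are never shattered, so these definitions agree with the usual ones. The derived matrices have polynomial size.

**Definition 3.** An *$\alpha$-approximation* of a number $d$ is a number in $[d/\alpha,d]$. The *$\alpha$-gap problem* for a dimension $d$ is, given a matrix and an integer $K\ge1$, to accept if $d\ge K$ and reject if $d<K/\alpha$. Its parameter is $K$.

*Fixed-parameter time* means $g(\kappa)n^{O(1)}$, where $\kappa$ is the parameter and $g$ is computable and nondecreasing. For an approximation algorithm, the parameter is the dimension. An *fpt-reduction* is a deterministic many-one reduction running in fixed-parameter time, with the new parameter bounded by a computable function of the old one.

Approximation and the gap problem are interchangeable, both in polynomial and in fixed-parameter time. Run a gap algorithm for $K=1,2,\dots$ until it rejects. The last accepted value $K$ (0 if there is none) satisfies $d\le K\le\alpha d$. Conversely, an approximation solves the gap problem. If it runs longer than its time bound for dimension $K$, then $d>K$ and we accept.

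**Definition 4.** A *binary constraint system* has $v\ge2$ variables with finite nonempty domains, and a nonempty set of constraints. Each constraint is an explicit relation on two variables, and each pair has at most one constraint. The problem $\mathrm{CSP}(\varepsilon)$, with parameter $v$, is to accept if the system is satisfiable, and reject if every assignment violates at least an $\varepsilon$ fraction of the constraints. *PIH* states that, for some $\varepsilon>0$, this problem has no fixed-parameter algorithm.

The original form of PIH [15] asserts W[1]-hardness, and our reductions apply to both forms. The form above was derived from ETH in [9].

**Definition 5** ([18]). $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ consists of the sets that reduce in polynomial time to satisfiability in conjunctive normal form (CNF), with $O(\log^2 n)$ variables for inputs of length $n$.

**Lemma 1** (Sauer [24]; Karpovsky and Milman [10]; see also [2]). *If $T\subseteq\{0,\dots,N-1\}^k$ has no surjective projection onto $d+1$ coordinates, then*
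$$|T|\le\sum_{i=0}^d\binom ki(N-1)^{k-i}.$$

For $N=2$ this is at most $2^{H(\theta)k}$ when $d\le\theta k\le k/2$, and at most $(ek/d)^d$ when $1\le d\le k$.

Instances with bounded parameter can be decided in polynomial time by exhaustive search. Our reductions map them to fixed instances, so we may assume that the parameter exceeds any given constant.

## 3. Complexity of the gap VC-dimension problem

In this section, we prove the equivalence between the gap VC-dimension problem and gap constraint satisfaction.

**Theorem 1.** *For every $\alpha>2$, there is $\varepsilon>0$ such that the $\alpha$-gap VC-dimension problem is fpt-reducible to $\mathrm{CSP}(\varepsilon)$.*

**Proof.** This is the case $N=2$ of Theorem 3(1) below. □

**Theorem 2.** *For all $\varepsilon\in(0,1)$ and $\beta\ge1$, $\mathrm{CSP}(\varepsilon)$ is fpt-reducible to the $\beta$-gap VC-dimension problem. For $v$ variables with domains of size at most $D$, the reduction takes time $D^{O(1)}2^{O(v^3)}$ and produces $K=O(v^2)$.*

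The proof uses the following standard disperser.

**Lemma 2.** *For all $\theta,\gamma\in(0,1)$, there is an integer $s$ with the following property. Given $1\le k\le K$, one can construct in time $2^{O(K)}$ nonempty sets $\Gamma(1),\dots,\Gamma(K)\subseteq[k]$ of size at most $s$ such that*
$$\Big|\bigcup_{p\in Q}\Gamma(p)\Big|\ge(1-\gamma)k\qquad\text{whenever }|Q|\ge\theta K .$$

**Proof.** Choose $s$ with $(1-\gamma)^{s\theta}<1/4$, and form each $\Gamma(p)$ from $s$ independent uniform elements. Call $(Q,W)$ bad if $|Q|\ge\theta K$, $|W|>\gamma k$, and $\Gamma(p)\cap W=\emptyset$ for all $p\in Q$. The expected number of bad pairs is at most $4^K(1-\gamma)^{s\theta K}<1$.

Fix the elements one at a time without increasing the conditional expectation. Each such expectation is a sum of at most $4^K$ explicit terms. □

The points in our reduction are satisfying partial assignments, as in [8, 17]. Their consistency is tested by evaluating polynomials, a familiar device in parameterized reductions (cf. [11]). Manurangsi [16] obtained shattering by randomly masking a biclique. Here one string serves as both the mask and the evaluation point, which makes the reduction deterministic.

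**Proof of Theorem 2.** We may assume that $\beta$ is an integer. Let $V$ be the set of variables and $E$ the set of constraints. Put
$$L=16v^2,\qquad K=\beta L.$$
Apply Lemma 2 with $k=|E|$, $\theta=1/(2\beta)$ and $\gamma=\varepsilon/2$. We obtain sets $\Gamma(p)\subseteq E$ such that any $L/2$ indices $p$ cover at least $(1-\varepsilon/2)|E|$ constraints.

Let $q_0=\max\{2^K,\lceil D^{1/v}\rceil\}$, and choose a prime $q\in[q_0,2q_0]$. Identify $\{0,1\}^K$ with a subset of $\mathbb F_q$. Since $q^v\ge D$, we can also identify each domain with a set of polynomials over $\mathbb F_q$ of degree less than $v$.

The matrix is defined as follows.

- A point is a pair $(p,a)$. Here $p\in[K]$, and $a$ assigns a value $a_u$ to each variable $u$ occurring in $\Gamma(p)$, so that all constraints in $\Gamma(p)$ hold.
- A concept is a pair $(w,c)$ with $w\in\{0,1\}^K$ and $c\in\mathbb F_q^V$.
- The entry is 1 if $w_p=1$ and $a_u(w)=c_u$ for every variable $u$ assigned by $a$. Otherwise it is 0.

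We add a zero row so that the matrix is nonempty. There are at most $KD^{2s}+1$ rows and $2^Kq^v\le D\,2^{O(v^3)}$ columns, which gives the time bound.

Suppose that $a$ satisfies the whole system, and take the $K$ points given by its restrictions. On these points, the concept $(w,(a_u(w))_{u\in V})$ has the pattern $w$. Hence they are shattered.

Now suppose that every assignment violates at least $\varepsilon|E|$ constraints. Assume, for a contradiction, that a set $S$ of $L=K/\beta$ points is shattered. Say that two points *conflict* if they give different values to some variable.

**Claim 1.** *Every $T\subseteq S$ with $|T|\ge L/2$ contains two conflicting points.*

**Proof.** Otherwise the points of $T$ have distinct indices $p$, and their assignments extend to a common total assignment. This assignment satisfies at least $(1-\varepsilon/2)|E|$ constraints, which is impossible. □

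**Proof of Theorem 2** (*conclusion*). For each conflicting pair $(p,a),(p',a')$ in $S$, fix a variable $u$ with $a_u\ne a'_u$. If a concept $(w,c)$ contains both points, then $w$ is a root of $a_u-a'_u$. By Claim 1, the concepts containing at least $L/2$ points of $S$ therefore use at most $L^2v$ different strings $w$.

Fix such a string $w$. For each variable $u$, the points of $S$ give at most $L$ values $a_u(w)$. The pattern of $(w,c)$ on $S$ depends only on which of these values, if any, equals $c_u$ for each $u$. Thus $w$ contributes at most $(L+1)^v$ patterns.

At least $2^{L-1}$ subsets of $S$ have size at least $L/2$. Consequently,
$$2^{L-1}\le L^2v(L+1)^v\le(L+1)^{v+3}\le2^{8v^2},$$
where the last inequality uses $v\ge2$. This contradicts $L=16v^2$. □

**Corollary 1.** *Let $\alpha>2$. The $\alpha$-gap VC-dimension problem has a fixed-parameter algorithm if and only if PIH is false. It is W[1]-hard if and only if $\mathrm{CSP}(\varepsilon)$ is W[1]-hard for some $\varepsilon>0$.*

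## 4. Complexity of the generalized dimension problems

In this section, we give upper bounds for all the dimensions of Section 2. We then show that the gap for the Natarajan dimension can be amplified in polynomial time. Both arguments pass through the following problem.

**Definition 6.** A *box system* consists of integers $1\le k\le b$, a finite nonempty set $A$, and a nonempty list $\mathscr B_r$ of boxes for each *challenge* $r\in\{0,1\}^b$. A *box* is a tuple $B=(B_1,\dots,B_k)$ of possibly empty subsets of $A$.

A partial assignment $a:P\to A$, with $P\subseteq[k]$, *passes* $r$ if some $B\in\mathscr B_r$ has $a(i)\in B_i$ for all $i\in P$. The system is

- *complete* if some total assignment passes every challenge;
- *$\gamma$-sound* if every partial assignment with $|P|\ge(1-\gamma)k$ passes at most $2^{(1-\gamma)b}$ challenges.

For $\gamma\in(0,1)$, the problem $\mathrm{Box}(\gamma)$ is, given a system with $b\ge8/\gamma$, to accept if it is complete and reject if it is $\gamma$-sound. Its parameter is $b$.

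The lists are given explicitly, so $n\ge2^b$. A $\gamma$-sound system is also sound for every smaller value of $\gamma$.

**Theorem 3.** *Let $\Pi$ be $\mathrm{Box}(\gamma)$, or the $\alpha$-gap problem for $\dim_N$ with fixed $\alpha>N$.*

1. *$\Pi$ is fpt-reducible to $\mathrm{CSP}(\varepsilon)$ for some $\varepsilon>0$.*
2. *A randomized polynomial-time algorithm maps instances of $\Pi$ to CNF formulae with $O(\log^2 n)$ variables. A yes-instance always gives a satisfiable formula. A no-instance does so with probability at most $1/2$.*

*In particular, both statements hold for the VC-dimension and the dimensions of Definition 2, for every $\alpha>2$.*

We use two lemmas. The first adapts the protocol of Mossel and Umans [19]. The second uses subsampling, as in the study of free games [1].

**Lemma 3.** *For $\alpha>N$, there is $\gamma>0$ such that the $\alpha$-gap problem for $\dim_N$ reduces in polynomial time to $\mathrm{Box}(\gamma)$, with $b=O(K)$.*

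**Proof.** If $N^K>n$, the dimension is less than $K$, and we output a fixed no-instance. Otherwise let $k=K$ and $b=\lceil K\log N\rceil$, and let $A$ be the set of points. Reduction modulo $N^K$ gives a surjection
$$\pi:\{0,1\}^b\to\{0,\dots,N-1\}^K$$
under which each element has at most two preimages. For every concept $f$, put into $\mathscr B_r$ the box with $B_i=\{x: f(x)=\pi(r)_i\}$. A shattered set of $K$ points makes the system complete.

Suppose that the dimension is less than $K/\alpha$. Put $\delta=1/N-1/\alpha$ and take $\gamma\le\delta$. Let $a:P\to A$ have $|P|\ge(1-\gamma)K$, and let $T$ be the set of patterns $(f(a(i)))_{i\in P}$ containing no $*$.

A surjective projection of $T$ gives a shattered set of the same size. By Lemma 1 and Hoeffding's inequality,
$$\frac{|T|}{N^{|P|}}\le\Pr\big[\mathrm{Bin}(|P|,1/N)\le K/\alpha\big]\le e^{-\delta^2K/2},$$
since the mean exceeds $K/\alpha$ by at least $\delta K/2$. So $a$ passes at most $2^{b+1}e^{-\delta^2K/2}$ challenges. This is at most $2^{(1-\gamma)b}$ for a small constant $\gamma$ and all large $K$. □

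For a box system and a list $r_1,\dots,r_h$ of challenges, define a binary constraint system as follows. It has variables $a(1),\dots,a(k)$ with domain $A$, and a variable $B^j$ with domain $\mathscr B_{r_j}$ for each $j\in[h]$. Its $kh$ constraints are $a(i)\in B^j_i$. If the box system is complete, these constraints are satisfiable.

**Lemma 4.** *For every $\gamma$, there is $\varepsilon>0$ such that the following holds for $\gamma$-sound instances of $\mathrm{Box}(\gamma)$. Every assignment violates at least $\varepsilon kh$ of the constraints*

1. *if the list contains each challenge once;*
2. *with probability at least $1/2$, if it consists of $h=\lceil(16/\gamma)\log n\rceil$ independent uniform challenges.*

**Proof.** Choose $\varepsilon$ with $2\varepsilon\le\min\{\gamma,1/2\}$ and $H(2\varepsilon)\le\gamma/2$. Fix $a\in A^k$. Call $r$ *near* if some restriction of $a$ to at least $(1-2\varepsilon)k$ positions passes $r$.

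There are at most $2^{H(2\varepsilon)k}\le2^{\gamma b/2}$ such restrictions. Hence at most a $2^{-\gamma b/2}$ fraction of the challenges is near. If $r_j$ is not near, every choice of $B^j$ violates more than $2\varepsilon k$ constraints. It therefore suffices that, for every $a$, at most half of the list is near. This proves (1).

For a random list and a fixed $a$, this condition fails with probability at most
$$2^h\,2^{-\gamma bh/4}\le2^{-\gamma bh/8}\le n^{-2b}.$$
A union bound over the at most $n^b$ choices of $a$ proves (2). □

**Proof of Theorem 3.** By Lemma 3, we need only consider $\mathrm{Box}(\gamma)$. Lemma 4(1) gives a constraint system with $k+2^b$ variables, which proves (1).

Lemma 4(2) gives one with $O(\log n)$ variables and domains of size at most $n$. Encode each variable by $\lceil\log n\rceil$ bits, through a surjection onto its domain. For each constraint and each pair of codes violating it, write a clause forbidding that pair. The formula has polynomial size and $O(\log^2 n)$ variables, which proves (2). □

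The route through Theorems 1 and 2 increases the parameter exponentially. The null value $*$ lets us avoid this loss.

**Theorem 4.** *For all $\gamma\in(0,1)$ and $\beta\ge2$, $\mathrm{Box}(\gamma)$ reduces in deterministic polynomial time to the $\beta$-gap problem for $\dim_2$, and to that for the Natarajan dimension.*

Mossel and Umans [19] used dispersers in their hardness proofs for circuits. To keep a matrix polynomial in size, we can combine only a constant number of challenges. We therefore use the following consequence of the somewhere-condensers of Barak et al. [3].

**Lemma 5.** *For all $\theta,\gamma\in(0,1)$, there is $C$ with the following property. For all large $b$, there are $K\in[b,Cb]$, $T\le C$, and polynomial-time computable maps*
$$\chi_1,\dots,\chi_T:\{0,1\}^K\to\{0,1\}^b$$
*such that, for every $Z\subseteq\{0,1\}^b$ with $|Z|\le2^{(1-\gamma)b}$, fewer than $2^{\theta K}$ strings $w$ have $\chi_j(w)\in Z$ for all $j$.*

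**Proof.** The condenser theorem ([3]; see also [26]) states the following. For constants $\theta,\eta>0$, there are a constant $t$ and polynomial-time maps $\varphi_1,\dots,\varphi_t:\{0,1\}^K\to\{0,1\}^\ell$, with $\ell=\Omega(K)$. If $X$ has min-entropy at least $\theta K$, then $(\varphi_j(X))_j$ is $2^{-\Omega(K)}$-close to a mixture of distributions, each having a coordinate of min-entropy at least $(1-\eta)\ell$.

Take $\eta=\gamma/4$, and let $X$ be uniform on a set $W$ with $|W|\ge2^{\theta K}$. For large $K$, the mixture gives probability at least $1/2$ to $\prod_j\varphi_j(W)$. Hence
$$|\varphi_j(W)|\ge2^{(1-\gamma/4)\ell-1}\quad\text{for some }j.\tag{1}$$
In particular, $\ell=O(K)$.

Choose $K=O(b)$ with $K,\ell\ge b$. Cut $\lfloor\ell/b\rfloor$ disjoint blocks of length $b$ out of each $\varphi_j(w)$, and let the $\chi_j(w)$ be all these blocks. There are $O(1)$ of them, and they cover at least half of each $\varphi_j(w)$.

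Let $W$ be the set of strings all of whose blocks lie in $Z$. Then $|\varphi_j(W)|\le2^{(1-\gamma/2)\ell}$ for every $j$. For large $b$, (1) forces $|W|<2^{\theta K}$. □

**Proof of Theorem 4.** Apply Lemmas 5 and 2 with $\theta=1/\beta$, obtaining $K$, the maps $\chi_j$, and sets $\Gamma(p)\subseteq[k]$. Define a matrix as follows.

- A point is a pair $(p,a)$ with $p\in[K]$ and $a:\Gamma(p)\to A$.
- A concept is a tuple $(w,B^1,\dots,B^T)$ with $w\in\{0,1\}^K$ and $B^j\in\mathscr B_{\chi_j(w)}$.
- The entry is $w_p$ if $a(i)\in B_i^j$ for all $i\in\Gamma(p)$ and all $j$. Otherwise it is $*$.

Since $s$ and $T$ are bounded and $K=O(\log n)$, the construction takes polynomial time.

Suppose that a total assignment passes every challenge. For each $w$, choose boxes containing this assignment. The resulting concept has pattern $w$ on the $K$ points given by its restrictions. Thus $\dim_2\ge K$.

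Suppose that the system is $\gamma$-sound, and that a set $S$ with $|S|\ge\theta K$ is shattered. No concept gives the values 0 and 1 to two points with the same index $p$. So the indices in $S$ are distinct, and their sets $\Gamma(p)$ cover a set $P$ with $|P|\ge(1-\gamma)k$. For each $i\in P$, choose one point of $S$ that assigns a value to $i$, and call this value $a(i)$.

Each of the $2^{|S|}$ patterns is realized by a concept having no $*$ on $S$. Different patterns require different strings $w$. For each such $w$, the partial assignment $a$ passes all the challenges $\chi_j(w)$. This contradicts Lemma 5, applied to the set $Z$ of challenges passed by $a$. Thus $\dim_2<K/\beta$.

For the Natarajan dimension, replace every $*$ in the $j$th column by the label $j+1$. If at least two points are shattered in Natarajan's sense, each label used at such a point occurs in at least two columns. It must therefore be 0 or 1. Hence the Natarajan dimension lies between $\dim_2$ and $\max\{\dim_2,1\}$, which suffices for $K>\beta$. □

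## 5. Complexity of approximating the Rademacher complexity

In this section, we show that box systems also give arbitrarily accurate estimates of a finer measure of capacity.

**Definition 7.** For a $\{0,1\}$-valued matrix, the *worst-case Rademacher complexity* at sample size $k$ is
$$\rho_k=\max_{x_1,\dots,x_k}\ \mathbf E_\sigma\max_f\sum_{i=1}^k\sigma_if(x_i),$$
where points may be repeated and $\sigma$ is uniform in $\{-1,1\}^k$.

Let $d$ be the VC-dimension, which serves as the parameter. The integer $k$ is given in binary, and its length is included in $n$.

**Theorem 5.** *For every $\varepsilon>0$, there is $\gamma>0$ such that $\rho_k$ can be $(1+\varepsilon)$-approximated in deterministic polynomial time with an oracle for $\mathrm{Box}(\gamma)$. All queries have $b=O(d+1)$.*

We first treat small samples, using shifts as in Lautemann's argument [13].

**Lemma 6.** *For $\delta\in(0,1)$, $\rho_k$ can be computed within additive error $2\delta k$ in time $2^{O(k)}n^{O(1)}$, using queries to $\mathrm{Box}(\delta^2/4)$ with $b=k$.*

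**Proof.** For bounded $k$, we compute $\rho_k$ exactly. So let $k$ be large, and put
$$\gamma=\delta^2/4,\qquad t=\lceil2/\delta^2\rceil+1,\qquad \mathrm{val}(x,\sigma)=\max_f\sum_i\sigma_if(x_i).$$
Changing one sign changes $\mathrm{val}$ by at most 2. By the bounded differences inequality, a deviation of at least $\delta k$ from the mean, in a given direction, has probability at most $2^{-\delta^2k/2}$.

For an integer $\tau\in[-k,k]$ and $z_1,\dots,z_t\in\{-1,1\}^k$, define a box system in which $A$ is the set of points. We write its challenges as sign vectors $r$, and multiply sign vectors coordinatewise. For every concept $f$, every $j\in[t]$, and every $y\in\{0,1\}^k$ with $\sum_i(rz_j)_iy_i\ge\tau$, put into $\mathscr B_r$ the box
$$B_i=\{x:f(x)=y_i\}.$$
Also include the box $(\emptyset,\dots,\emptyset)$. A total assignment $x$ passes $r$ exactly when $\mathrm{val}(x,rz_j)\ge\tau$ for some $j$.

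Suppose that $\tau\le\rho_k-\delta k$, and take an optimal $x$. For random shifts $z_j$, the expected number of failed challenges is at most $2^k2^{-t\delta^2k/2}<1$. So some choice of shifts gives a complete system.

Suppose that $\tau\ge\rho_k+2\delta k$. Take a partial assignment on at least $(1-\gamma)k$ positions, and extend it to a total assignment $x$. If the partial assignment passes $r$, then for some $j$,
$$\mathrm{val}(x,rz_j)\ge\tau-\gamma k\ge\rho_k+\delta k .$$
This holds for at most a $t2^{-\delta^2k/2}\le2^{-\gamma k}$ fraction of the challenges. So every choice of shifts gives a $\gamma$-sound system.

Query all these systems, and output the largest $\tau$ for which one is accepted. It lies between $\rho_k-\delta k-1$ and $\rho_k+2\delta k$, and $\delta k\ge1$. □

The next lemma shows that a sample of size $O(d)$ nearly determines $\rho_k$ for every larger $k$. Its proof applies Lindeberg's replacement method to a smoothed maximum, as in [6].

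**Lemma 7.** *For $k\ge d\ge1$ and $\lambda=d\ln(2ek/d)$,*
$$|\rho_{2k}-\sqrt2\,\rho_k|\le4k^{1/3}\lambda^{2/3}.$$

**Proof.** Fix points $x_1,x_1',\dots,x_k,x_k'$, and keep one concept for each pattern on them. By Lemma 1, at most $e^\lambda$ concepts remain. Let $v_i=(f(x_i))_f$ and $v_i'=(f(x_i'))_f$. Define
$$X_i=\sigma_iv_i+\sigma_i'v_i',\qquad Y_i=\sqrt2\,\sigma_i''v_i'',$$
where the signs are uniform, $v_i''$ is $v_i$ or $v_i'$ with equal probability, and all choices are independent. The vectors $X_i$ and $Y_i$ have mean zero and equal second moments. The coordinates of each lie in an interval of length 2.

For $t>0$, put $G(y)=t^{-1}\ln\sum_fe^{ty_f}$. Then
$$\max_fy_f\le G(y)\le\max_fy_f+\lambda/t.$$
The third derivative of $G$ in a direction $X$ is $t^2$ times the third central moment of the coordinates of $X$, under weights proportional to $e^{ty_f}$. For the directions $X_i$ and $Y_i$, its absolute value is at most $8t^2$.

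Replace the $X_i$ by the $Y_i$ one at a time in $\mathbf E\,G(\sum_i X_i)$. The Taylor terms of order at most two cancel, so each replacement changes the expectation by at most $2\cdot8t^2/6\le3t^2$. With $t=(\lambda/k)^{1/3}$, we get
$$\Big|\mathbf E\max_f\Big(\sum_iX_i\Big)_f-\mathbf E\max_f\Big(\sum_iY_i\Big)_f\Big|\le3kt^2+\lambda/t=4k^{1/3}\lambda^{2/3}.$$

If the $2k$ points are optimal, the first expectation is $\rho_{2k}$ and the second is at most $\sqrt2\rho_k$. If $x_1,\dots,x_k$ are optimal and $x_i'=x_i$, the second is $\sqrt2\rho_k$ and the first is at most $\rho_{2k}$. □

**Proof of Theorem 5.** By Lemma 3, the oracle gives an integer $\hat d$ with $d\le\hat d\le3d$. If $d=0$, then $\rho_k=0$. So assume $d\ge1$.

We use three elementary bounds:
$$\rho_a\le\rho_{a+1}\le\rho_a+\tfrac12,\qquad \rho_a\ge\tfrac12\min\{a,d\},\qquad \rho_a\ge\tfrac14\sqrt{ad}\ \ \text{for }a\ge d.\tag{2}$$
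The first follows by averaging over the last sign, and the second by taking a shattered set. For the third, repeat each of $d$ shattered points $q=\lfloor a/d\rfloor$ times, and use Khintchine's inequality $\mathbf E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$.

Let $u$ be a large integer constant. Let $j\ge0$ be least with $k/2^j<2u\hat d$, and put $a=\lfloor k/2^j\rfloor$. Then $a\le6ud=O(\log n)$, and (2) gives $\rho_a\ge a/(12u)$. Hence Lemma 6 computes $\rho_a$ in polynomial time with relative error at most $24u\delta$. If $j=0$, then $a=k$ and this suffices.

If $j\ge1$, then $a\ge ud$. Lemma 7 implies that, for all $m\ge d$,
$$\Big|\frac{\rho_{2m}}{\sqrt{2m}}-\frac{\rho_m}{\sqrt m}\Big|\le c\sqrt d\,(m/d)^{-1/7},$$
where $c$ is an absolute constant. Sum this over $m=a,2a,\dots,2^{j-1}a$, and apply the third bound in (2). This gives
$$\rho_{2^ja}=\big(1\pm O(u^{-1/7})\big)2^{j/2}\rho_a,$$
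again with an absolute constant. The same holds with $a+1$ in place of $a$.

By (2), we also have $\rho_{2^ja}\le\rho_k\le\rho_{2^j(a+1)}$ and $\rho_{a+1}\le(1+2/\sqrt u)\rho_a$. Thus $2^{j/2}\rho_a$ approximates $\rho_k$ with relative error $O(u^{-1/7})$.

Choose $u$ large and then $\delta$ small. Scaling the estimate down slightly gives a $(1+\varepsilon)$-approximation. We take $\gamma$ to be the smaller of the constants from Lemmas 3 and 6. □

## 6. Equivalence of the approximation problems

We now combine the reductions.

**Theorem 6.** *The following statements are equivalent, where all algorithms are deterministic and run in fixed-parameter time.*

(a) *The VC-dimension can be approximated within some constant factor.*

(b) *For every $\varepsilon>0$, the VC-, Natarajan, graph, pseudo- and $\Psi_G$-dimensions can be approximated within $2+\varepsilon$, and the VC\*-dimension with any fixed number $N\ge2$ of values can be approximated within $N+\varepsilon$.*

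(c) *For every $\varepsilon>0$, the worst-case Rademacher complexity can be approximated within $1+\varepsilon$.*

(d) *PIH is false.*

**Proof.** Theorem 2 shows that (a) implies (d). If (d) holds, Theorem 3(1) solves every $\mathrm{Box}(\gamma)$ in fixed-parameter time. Then Lemma 3 gives (b), and Theorem 5 gives (c). Clearly (b) implies (a).

Finally, assume (c). If $d\ge K$, then $\rho_K\ge K/2$. If $d<K/1000$, any $K$ points carry at most $J=2^{H(1/1000)K}$ patterns. The standard bound on the expected maximum of $J$ sums of signs then gives
$$\rho_K\le\sqrt{2K\ln J}<K/4.$$
So a 2-approximation of $\rho_K$ solves the 1000-gap VC-dimension problem, which gives (a). □

**Theorem 7.** *The approximations listed in (b) and (c) can be computed*

1. *in polynomial time, if the Natarajan dimension has a polynomial-time constant-factor approximation;*
2. *in randomized time $n^{O(\sqrt{\log n})}$, if the VC-dimension has a polynomial-time constant-factor approximation;*
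3. *in randomized polynomial time, with an oracle for a set in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$.*

**Proof.** By Lemma 3 and Theorem 5, it suffices to solve $\mathrm{Box}(\gamma)$. The one-sided error of Lemma 4(2) can be reduced by repetition. Thus Theorem 4 gives (1), and Theorem 3(2) gives (3).

For (2), take the system of Lemma 4(2). Its constraint graph is complete bipartite, with $O(\log n)$ variables on each side. Partition each side into $O(\sqrt{\log n})$ nonempty groups of size $O(\sqrt{\log n})$, whose sizes differ by at most one. Regard each group as one variable, and all the constraints between two groups as one constraint.

Satisfiability is preserved. The numbers of old constraints in the new ones differ by a factor of at most 4, so the gap remains at least $\varepsilon/4$. We now have $v=O(\sqrt{\log n})$ and $D=n^{O(\sqrt{\log n})}$. Theorem 2 produces a gap VC-dimension instance in time $n^{O(\sqrt{\log n})}$, and the assumed algorithm decides it. □

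## 7. Complexity of the testing dimension problem

The *testing dimension* of Romanik [23] is the least size of a set that is not shattered. The *testing dimension problem* asks, for a $\{0,1\}$-valued matrix and an integer $K$, whether some set of at most $K$ points is not shattered.

**Theorem 8.** *The testing dimension problem is $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hard under deterministic polynomial-time reductions.*

**Proof.** Let $\Phi$ be a CNF formula of size $n^{O(1)}$ with $O(\log^2n)$ variables. Adding unused variables if necessary, divide the variables into $K=\lceil\log n\rceil$ blocks of size $O(\log n)$. The points are the pairs $(i,a)$, where $a$ is an assignment to block $i$.

Let $\mathscr U$ be a family of $\{0,1\}$-valued functions that shatters every set of at most $K$ points. For $m$ points, Naor and Naor [20] construct such a family in time $2^{O(K)}m^{O(1)}$. We use two kinds of concepts.

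- For $i\in[K]$ and $u\in\mathscr U$, the concept $g_{i,u}$ is 1 on the points of block $i$ and agrees with $u$ elsewhere.
- For each clause $E$, the concept $f_E$ is 1 on $(i,a)$ exactly when $a$ makes a literal of $E$ true.

Let $|S|\le K$. If $S$ misses block $i$, the concepts $g_{i,u}$ shatter it. Otherwise $S$ has exactly one point in each block, and so describes an assignment to $\Phi$.

In that case, the concepts $g_{i,u}$ realize every pattern on $S$ except the zero pattern. The concept $f_E$ realizes the zero pattern exactly when the assignment falsifies $E$. Hence some set of at most $K$ points is not shattered if and only if $\Phi$ is satisfiable. □

## 8. Conclusion

Constant-factor approximation of the VC-dimension is possible in fixed-parameter time exactly when PIH fails. The same holds for several generalized dimensions, and for approximation schemes for the worst-case Rademacher complexity. At the ratios in Theorem 6, all these problems reduce in randomized polynomial time to CNF satisfiability with $O(\log^2 n)$ variables.

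Three questions remain open. The first is Shinohara's question for the exact VC-dimension problem: whether it is in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$, or is $\mathrm{SAT}_{\log^2 n}$-hard. The second is whether Theorem 4 holds for matrices without $*$, which would make the time in Theorem 7(2) polynomial. The third is whether the gap VC-dimension problem is W[1]-hard for some ratio greater than 2. By Corollary 1, this is equivalent to PIH in its original form.
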